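# The Sharp Time Scale of Singular Distribution Stability: A Spectral Law for the Slow Phase of Transformer Training

Claude

*Autonomous unpublished manuscript*

## Abstract

The trace-normalized singular values of a Transformer's weight matrices settle while the matrices are still moving. Zhang et al. (2026) named this the Stability of Singular Distribution (SoSD). For a one-layer softmax Transformer, under several assumptions on the trajectory, they bound by $O(1/\varepsilon)$ the time after which the one-step spectral variation stays below $\varepsilon$. This rate does not imply that the spectrum converges.

We prove that the variation is summable and is $o(1/(t\log t\log\log t))$, for any depth and any data. This holds for every gradient flow trajectory. It also holds for gradient descent with a small constant step, with high probability among the initializations from which the flow fits the data.

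For the one-layer model with $n$ linearly independent tokens and width $d>2n$, we prove a lower bound on these fitting runs that matches up to a factor $\sqrt{\log\log t}$. We also determine the growth of all three weight matrices, and show that the loss decrement is the square of the spectral variation up to logarithms.

## 1 Introduction

The training loss of a language model falls quickly at first and slowly afterwards. Zhang et al. (2026) found that this change coincides with the settling of the normalized singular values of the weights.

Their main theorem (Theorem 4.5 there) treats gradient descent (GD) on a one-layer softmax Transformer. It assumes increasing weight norms, bounded condition numbers, and bounded, non-vanishing gradients. It gives threshold times of order $1/\varepsilon$ for the value matrix and $\sqrt{\log(1/\varepsilon)}$ for the query and key matrices.

Three things remain open. A variation of order $1/t$ is not summable, so the spectrum could drift forever. There is no lower bound. And when the width exceeds the sequence length, bounded condition numbers exclude every run whose loss tends to zero (Remark 4.7). This leads to our question:

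> *Does the singular distribution converge, and how long does it take to stabilize?*

Our contributions are as follows.

1. **Convergence of the Singular Distribution.** We prove finite total variation and a threshold time $o\big(1/(\varepsilon\log\frac1\varepsilon\log\log\frac1\varepsilon)\big)$, for Transformers of any depth (Theorem 4.4). None of the trajectory assumptions above is used.

2. **Sharp Rates.** For the one-layer model we prove a nearly matching lower bound, for every labeling that uses at least two classes (Theorem 4.6). The value matrix grows like $\log t$. The query and key matrices grow like $\sqrt{\log\log t}$, and their leading singular values follow powers of $\log\log t$.

3. **Two-Sided Coupling with the Loss.** We find the asymptotics of the loss decrement and show that its exponent in the spectral variation is exactly $2$ (Theorem 4.8).

## 2 Related Work

**Training Dynamics of Transformers.** The closest work is Zhang et al. (2026), whose model and definitions we use. Tarzanagh et al. (2023) connect factorized attention with nuclear-norm margin maximization. Vasudeva et al. (2024) give rates for attention trained with adaptive steps. Chen and Luo (2025) study condensation and rank collapse, and Varre et al. (2026) show that gradient flow polarizes a value–softmax model. Vashisht and Ramaswamy (2026) compute growth rates in a symmetric model before attention saturates.

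**Implicit Regularization and Tame Gradient Flows.** Logarithmic norm growth and margin monotonicity are due to Soudry et al. (2018) and Lyu and Li (2020). Ji and Telgarsky (2020) prove directional convergence for homogeneous networks. Cai et al. (2025) extend it to a class that excludes softmax attention. Do, Jentzen and Kuckuck (2026a) prove it for every definable gradient flow. These results concern the direction of the whole parameter vector, in which the query and key matrices become negligible here.

We rely on the later non-oscillation theorem of Do, Jentzen and Kuckuck (2026b), a preprint accompanied by a Lean formalization. The gradient flow half of Theorem 4.4 is a short consequence of their theorem and the classical calculus of Hardy fields (Rosenlicht, 1983). Our main work lies in the passage to GD and in the lower bounds and growth laws.

**Shadowing.** Orvieto and Lucchi (2019) compare GD with gradient flow for all time under hyperbolicity. Our trajectories escape to infinity and their Hessians tend to zero. We adapt exponential dichotomies (Coppel, 1978) to logarithmic time, and borrow the scheme of regular sets and absolute continuity from Pesin (1976).

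## 3 The Stability Phenomenon and Its Threshold Time

**Definition 3.1 (after Zhang et al., 2026).** Let $\Sigma(W)$ be the diagonal matrix of the singular values $\sigma_1(W)\ge\sigma_2(W)\ge\cdots$. The *singular distribution* of $W$ is $\hat\Sigma(W)=\Sigma(W)/\operatorname{tr}\Sigma(W)$. Its entries are denoted $\hat\sigma_j$, and $\hat\Sigma(0)=0$. Along a run $(W_t)$, the *SD variation* and the *threshold time* are

$$\delta_t(W)=\|\hat\Sigma(W_{t+1})-\hat\Sigma(W_t)\|_F,\qquad T_W(\varepsilon)=\min\{T:\delta_t(W)<\varepsilon\text{ for all }t\ge T\}.$$

We write $\ell_1=\log$ and $\ell_{k+1}=\log\ell_k$. The symbol $\lesssim$ hides a constant factor, $\asymp$ means $\lesssim$ in both directions, and $f\sim g$ means $f/g\to1$. In the theorems, these relations hold for large $t$ or small $\varepsilon$, with constants that may depend on the run.

## 4 Theoretical Analysis

### 4.1 Setup

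**Task and Loss Function.** There are $n$ positions with labels $y_i\in\{1,\dots,C\}$, where $C\ge2$, and one-hot label vectors $Y_i$. For logits $z_i\in\mathbb R^C$, put

$$P_i=\operatorname{softmax}(z_i),\qquad \mathcal L_i=-\log P_{i,y_i},\qquad \mathcal L=\frac1n\sum_i\mathcal L_i .$$

**Model Architecture.** The *one-layer model* has tokens $X\in\mathbb R^{n\times d}$ with rows $x_j$, trainable $W_Q,W_K,W_V\in\mathbb R^{d\times d}$, and a fixed $W_C\in\mathbb R^{d\times C}$. Its logits are the rows of $Z$, where

$$M=XW_QW_K^\top X^\top/\sqrt d,\qquad A=\operatorname{softmax}(M),\qquad Z=AXW_VW_C .$$

The *general model* has parameters $\theta=(\vartheta,W_V)$ and logits $z_i=W_C^\top W_V^\top h_i(\vartheta)$. A weight matrix is any block of $\theta$. The one-layer model is the case $h_i=\sum_jA_{ij}x_j$.

**Optimization.** Fix $\eta>0$. The *GD run* is $\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t)$. Let $\Phi_\tau$ be the flow of $\dot\theta=-\nabla\mathcal L(\theta)$. It exists for all $\tau\ge0$ because $\int\|\dot\theta\|^2\le\mathcal L(\theta_0)$. The *flow run* is $\theta_t=\Phi_{\eta t}(\theta_0)$.

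**Initialization.** The law $\mathbb P$ of $\theta_0$ has a density. This includes Gaussian initialization of any variance.

### 4.2 Stability of Singular Distribution

Our standing assumption concerns only the architecture.

**Assumption 4.1 (Tame Features).** Each $h_i$ is bounded and $C^3$, and its derivatives of order at most three grow at most polynomially. The $h_i$ are definable in one o-minimal expansion of the real field that contains $\exp$.

**Remark 4.2.** By Wilkie (1996), the one-layer model satisfies Assumption 4.1. So do Transformers of any depth, with any number of heads, on any finite set of sequences. They may use masks, rotary embeddings, residual connections, SwiGLU, and RMSNorm with a positive stabilizing constant. In that case $h_i$ is the output of a final normalization with fixed gain, and $W_V$ is the untied output matrix.

**Definition 4.3 (Fitting Set).** Let $\mathcal F$ be the open set of $\theta_0$ such that $\mathcal L(\Phi_\tau(\theta_0))<(\log2)/n$ for some $\tau$.

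By Lemma A.3, $\mathcal F$ is exactly the set from which the flow drives the loss to zero. Lemma A.6 gives conditions under which it has positive probability, and a regime in which its probability tends to one.

**Theorem 4.4 (Convergence of the Singular Distribution).** *Under Assumption 4.1, we have*

$$\sum_t\delta_t(W)<\infty,\qquad \delta_t(W)=o\!\left(\frac1{t\,\ell_1(t)\cdots\ell_k(t)}\right)\quad\text{for every }k\ge1 \tag{1}$$

*in each of the following cases.*

1. ***Gradient flow.*** *For every initialization and every weight matrix of the flow run.*

2. ***Gradient descent.*** *For the GD run with constant step $\eta$, on an event $\mathcal E_\eta\subset\mathcal F$, and for every weight matrix with $\liminf_t\|W_t\|_F>0$. These events satisfy*
$$\mathbb P(\mathcal F\setminus\mathcal E_\eta)\to0\quad\text{as }\eta\to0 .$$
*In the one-layer model with at least two distinct labels, all three matrices satisfy the norm condition on $\mathcal E_\eta$.*

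The proof is in Appendix B. The step size is fixed in (1), and the time horizon is infinite. In particular, $\hat\Sigma(W_t)$ converges.

To show that (1) is sharp, we add a condition on the data. Zhang et al. also use invertibility of $XX^\top$ in their proof.

**Assumption 4.5 (Independent Tokens).** The model is the one-layer model, $XX^\top$ is invertible, $d>2n$, and at least two distinct labels occur.

**Theorem 4.6 (Sharp Stability of Singular Distribution).** *Under Assumption 4.5, the following hold for the GD run on $\mathcal E_\eta$, and for the flow run from almost every point of $\mathcal F$.*

1. ***The value matrix.*** *There is $\gamma>0$ such that $\|W_V(t)\|_F\sim\gamma^{-1}\log t$. Moreover,*
$$\delta_t(W_V)\gtrsim\frac1{t\log^2t}.$$
*If $C=2$, then also $\delta_t(W_V)\lesssim\ell_2(t)/(t\log^2t)$.*

2. ***The query and key matrices.*** *There are $\kappa>0$ and $1=\beta_1\ge\dots\ge\beta_n\ge0$ such that, for $W\in\{W_Q,W_K\}$ and $j\le n$,*
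$$\|W_t\|_F^2\sim\kappa\,\ell_2(t),\qquad \sigma_j(W_t)=\ell_2(t)^{\beta_j/2+o(1)},\qquad \delta_t(W)\gtrsim\frac1{t\,\ell_1(t)\,\ell_2(t)^{3/2}} .$$
*If $\beta_2<1$, then*
$$\delta_t(W)=\frac1{t\,\ell_1(t)\,\ell_2(t)^{(3-\beta_2)/2+o(1)}} .$$

*All three norms are eventually strictly increasing, and all three condition numbers tend to infinity. With $u=1/\varepsilon$, the global threshold $T^*=\max_WT_W$ satisfies, for every $k$,*

$$\frac{u}{\ell_1(u)\,\ell_2(u)^{3/2}}\ \lesssim\ T^*(\varepsilon)\ =\ o\!\left(\frac{u}{\ell_1(u)\,\ell_2(u)\cdots\ell_k(u)}\right).\tag{2}$$

The proof is in Appendix C. It identifies $\beta_j$ as the limit, along the flow, of $\sigma_j/\sigma_1$ for the gradient of the loss with respect to $W_QW_K^\top$.

**Remark 4.7.** Let $n<d$. In the one-layer model, the columns of every update lie in the span of the tokens, so $\sigma_d(W_t)$ is bounded for any step size. A bounded condition number then forces $W_V$ to be bounded, and the loss cannot tend to zero. The runs in Theorem 4.6 therefore lie outside the hypotheses of Zhang et al.

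Their query–key threshold does not extend to these runs, since the lower bound in (2) holds for $T_{W_Q}$ and $T_{W_K}$. For two classes the order is reversed, and the value matrix stabilizes first.

### 4.3 Slow-Phase Analysis of Training Loss

**Theorem 4.8 (Slow-Phase Dynamics).** *Let $\Delta\mathcal L(t)=\mathcal L(\theta_t)-\mathcal L(\theta_{t+1})$. Under Assumption 4.1, for the GD run on $\mathcal E_\eta$ and the flow run on $\mathcal F$, there is $\gamma>0$ such that*

$$\mathcal L(\theta_t)\sim\frac1{\gamma^2\eta t},\qquad \Delta\mathcal L(t)\sim\frac1{\gamma^2\eta t^2},\qquad \Delta\mathcal L(t)=e^{-(2\gamma+o(1))\|W_V(t)\|_F}.$$

*In the setting of Theorem 4.6, write $\delta=\delta_t(W)$. Then:*

1. *For $W\in\{W_Q,W_K\}$, $\ \Delta\mathcal L(t)=\delta^2\log^{2+o(1)}(1/\delta)$.*
2. *For $W=W_V$, $\ \delta^2\log^2(1/\delta)\lesssim\Delta\mathcal L(t)\lesssim\delta^2\log^4(1/\delta)$.*

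The proof is in Appendix D. Theorem 4.9 of Zhang et al. bounds $\Delta\mathcal L$ by a power $p>2$, under additional smoothness and margin assumptions. It is stated both for the SD variation and for the proxy $\eta/\|W\|$. For the SD variation, Theorem 4.8 shows that no $p>2$ is possible on these runs. For the proxy $\eta/\|W_V\|$, it replaces the power by an exponential.

## 5 Interpreting the Stability Bound via the Sharp Rates

Zhang et al. attribute SoSD to norm growth, through the bound $\delta_t\lesssim\eta/\|W_t\|$. For the query and key matrices this bound decays like $(\log\log t)^{-1/2}$. It exceeds the true variation by a factor larger than $t$.

The finer bound $\delta_t\lesssim\|W_{t+1}-W_t\|/\|W_t\|$ cannot give convergence either. Its right side is not summable, because $\|W_t\|\to\infty$.

**Takeaway.** Late in full-batch training, the factor $1/t$ in the SD variation comes from the decay of the gradient. Norm growth contributes only logarithms.

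## 6 Conclusion and Discussion

We proved that the singular distribution converges, and located the threshold time of the one-layer model to within a factor $\sqrt{\log\log(1/\varepsilon)}$.

The results are asymptotic, so they do not predict the step at which stability begins in a practical run. They also do not prove that the spectrum settles before the direction of the matrix. For GD we need a small step and an initialization in $\mathcal F$, whereas the conditional statement of Zhang et al. restricts neither. Non-fitting GD runs, large steps and adaptive optimizers are not covered.

## A Proofs of Auxiliary Lemmas

A *flow line* is a curve $\zeta(\tau)=\Phi_\tau(\zeta(0))$. Dots denote $d/d\tau$, and $\ell_k$ without an argument means $\ell_k(\tau)$.

**Theorem A.1 (Do, Jentzen and Kuckuck, 2026b, Theorem 1.1).** *Let $F$ be a $C^1$ function on an open subset $U$ of Euclidean space, and let $B\subset U$. Suppose $F$ and $B$ are definable in an o-minimal structure. If $I$ is an interval and $\xi\in C^1(I,U)$ solves $\dot\xi=\nabla F(\xi)$, then $\xi^{-1}(B)$ is a finite union of intervals and points.*

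**Lemma A.2 (Calculus along a flow line).** *Fix a flow line $\zeta$. Let $\mathcal H$ be the set of germs at $+\infty$ of $\varphi(\tau,\zeta(\tau))$, with $\varphi$ definable.*

1. *Every $f\in\mathcal H$ is eventually $C^1$, monotone and of constant sign, and $\dot f\in\mathcal H$. In particular $f$ has a limit in $[-\infty,\infty]$.*
2. *Let $f,g\in\mathcal H$ with $g\ne0$. If $|g|\to\infty$, or if $f,g\to0$, then $\lim\dot f/\dot g=\lim f/g$.*
3. *If $f\in\mathcal H$ is bounded, then $\dot f=o(1/(\tau\ell_1\cdots\ell_k))$ for every $k$.*
4. *If $f\in\mathcal H$ and $f=O(\ell_1)$, then $\dot f=O(\tau^{-1})$ and $\ddot f=O(\tau^{-2})$.*

*Proof.* The curve $(\tau,\zeta(\tau))$ is a gradient trajectory of $\tau-\mathcal L(\theta)$. By Theorem A.1 it is eventually inside or eventually outside each definable set. So every germ has a constant sign.

By $C^1$ cell decomposition (van den Dries, 1998, Chapter 7), the curve ends in a cell on which $\varphi$ is the restriction of a definable $C^1$ function on an open set. The chain rule gives $\dot f\in\mathcal H$. The sign of $\dot f$ is then constant, which proves part 1.

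In part 2, the limit of $\dot f/\dot g$ exists by part 1, so l'Hôpital's rule applies. Part 3 follows with $g=\ell_{k+1}$. Part 4 follows with $g=\ell_1$, and then with $\dot f$ and $g=1/\tau$. ∎

The monotonicity argument in the next lemma is that of Lyu and Li (2020). Lemma A.2 turns their inequalities into asymptotic equalities.

**Lemma A.3 (Fitting flow lines).** *Let $\zeta(0)\in\mathcal F$. There is $\gamma\in(0,\infty)$ such that*

$$\mathcal L\sim\frac1{\gamma^2\tau},\qquad \|\nabla\mathcal L\|\sim\frac1{\gamma\tau},\qquad \|W_V\|_F\sim\frac{\ell_1}\gamma,\qquad \|\zeta\|=O(\ell_1).$$

*Every margin $m_{ic}=z_{i,y_i}-z_{i,c}$ with $c\ne y_i$ is at least $(1-o(1))\ell_1$.*

*Proof.* Work after the time at which $n\mathcal L<\log2$. Put

$$r=\|W_V\|_F,\qquad \mu=-\log(e^{n\mathcal L}-1)>0,\qquad \lambda=(1-e^{-n\mathcal L})/n .$$

Since $\mathcal L_i\le n\mathcal L$ and the features are bounded, $\mu\le m_{ic}\lesssim r$. The margins are linear in $W_V$, so

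$$r\dot r=\frac1n\sum_i\sum_{c\ne y_i}P_{ic}m_{ic}\ge\frac\mu n\sum_i(1-e^{-\mathcal L_i})\ge\lambda\mu .$$

Also $\dot\mu=\|\nabla\mathcal L\|^2/\lambda$. Hence

$$\frac{\dot\mu/\mu}{\dot r/r}=\frac{\|\nabla\mathcal L\|^2}{\dot r^2}\cdot\frac{r\dot r}{\lambda\mu},\tag{3}$$

and both factors are at least $1$. So $\mu/r$ is nondecreasing, with a limit $\gamma\in(0,\infty)$.

If $\mathcal L$ stayed bounded away from zero, then $\dot r\ge\lambda\mu/r$ would give $r\to\infty$. This would force $\mu\to\infty$, a contradiction. Thus $\mathcal L\to0$ and $\mu,r\to\infty$.

By Lemma A.2(2), the left side of (3) tends to $1$, so both factors do. This gives $\|\nabla\mathcal L\|\sim\dot r\sim\gamma\mathcal L$, and hence $\frac d{d\tau}\mathcal L^{-1}\to\gamma^2$. The claims follow by integration and from $\mu\sim\ell_1$. ∎

We record a derivative bound. The first three derivatives of $\mathcal L_i$ in $z_i$ are polynomials in $P_i$ that vanish at $P_i=Y_i$. They are therefore $O(1-P_{i,y_i})=O(\mathcal L_i)$. By Assumption 4.1, for some $m$,

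$$\|\nabla^k\mathcal L(\theta)\|\lesssim(1+\|\theta\|)^m\mathcal L(\theta),\qquad k=1,2,3.$$

The case $k=1$ bounds $\nabla\log\mathcal L$. Suppose $\mathcal L(x)\lesssim1/\tau$ and $\|x\|\lesssim\log\tau$. Then on any ball of radius $O(\tau^{-1/2})$ about $x$,

$$\mathcal L=\mathcal L(x)\,e^{O(\tau^{-1/2}\log^m\tau)},\qquad \|\nabla^k\mathcal L\|\lesssim\tau^{-1}\log^m\tau\quad(k=1,2,3).\tag{4}$$

Say that a run is *tracked* by a flow line $\zeta$ if $\theta_t=\zeta(\eta t+b)+O(t^{-1/2})$ for some constant $b$. The flow line need not start at $\theta_0$.

**Lemma A.4 (Most fitting GD runs are tracked).** *Let $\mathcal O\subset\mathcal F$ be open, with $\mathcal F\setminus\mathcal O$ of measure zero. There are events $\mathcal E_\eta\subset\mathcal F$, with $\mathbb P(\mathcal F\setminus\mathcal E_\eta)\to0$ as $\eta\to0$, on which the GD run is tracked by a flow line starting in $\mathcal O$.*

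*Proof.* We construct a GD orbit near each flow line, and show that this correspondence almost preserves volume.

**Step 1: Regular sets.** Let $\zeta(0)\in\mathcal O$. The ordered eigenvalues of $\tau\nabla^2\mathcal L(\zeta(\tau))$ lie in $\mathcal H$, so they have limits in $[-\infty,\infty]$. Choose rationals $c\in(\frac12,1)$ and $a\in(0,\frac14)$ such that $[c-a,c+a]$ contains none of these limits.

Let $\Pi(\tau)$ be the spectral projector for the eigenvalues below $c$. Its entries are bounded elements of $\mathcal H$, so it converges and $\dot\Pi=o(1/\tau)$.

Fix a countable dense set of orthogonal projectors. By the above and Lemma A.3, there are integers $K,\tau_0\ge3$ and a projector $\Pi_*$ in this set such that, for all $\tau'\ge\tau\ge\tau_0$:

- $\mathcal L(\zeta(\tau))\le K/\tau$ and $\|\zeta(\tau)\|\le K\log\tau$;
- $\tau\nabla^2\mathcal L(\zeta(\tau))$ has no eigenvalue in $(c-a,c+a)$;
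- $\|\Pi(\tau)-\Pi_*\|\le\frac1{10}$ and $\|\Pi(\tau')-\Pi(\tau)\|\le\frac a{40}\log(\tau'/\tau)$.

For fixed $(c,a,K,\tau_0,\Pi_*)$, these conditions are closed in $\zeta(0)$. So $\mathcal O$ is a countable union of compact sets, on each of which they hold with fixed parameters.

Fix one such set $E$. Since $\mathbb P$ has a density, it suffices to find a Borel subset of $E$ on which the GD run is tracked from $E$, and whose complement in $E$ has volume tending to zero. From now on $\eta$ is small. Constants depend on $E$, but not on $\eta$, $t$, the flow line, or the horizon $T$ below.

**Step 2: Local estimates.** For $\zeta(0)\in E$, put

$$\tau_t=\tau_0+\eta t,\qquad s_t=\eta/\tau_t,\qquad \zeta_t=\zeta(\tau_t),\qquad \Pi_t=\Pi(\tau_t),\qquad J^*_t=I-\eta\nabla^2\mathcal L(\zeta_t).$$

Define weights and a norm on sequences by

$$\omega_t=\prod_{j<t}(1-cs_j)\asymp\tau_t^{-c},\qquad \|w\|_\omega=\max_t\|w_t\|/\omega_t .$$

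Let $\Gamma(x)=x-\eta\nabla\mathcal L(x)$ be the GD map. By (4) we have $\|J^*_t-I\|\le\frac12$. Since $c<1$, we also have

$$\|\Gamma(\zeta_t)-\zeta_{t+1}\|\lesssim s_t^2\log^{2m}\tau_t\lesssim\eta s_t\omega_t .\tag{5}$$

Let $\|w\|\le2\sqrt\eta\,\omega_t$. Since $c>\frac12$, the flow from $\zeta_t+w$ stays within $\tau_t^{-1/2}$ of $\zeta_t$ for time $\eta$. By (4) and the variational equation, the Jacobians of $\Gamma$ and $\Phi_\eta$ at $\zeta_t+w$ differ from $J_t^*$ by $O(s_t(\|w\|+s_t)\log^{2m}\tau_t)$. Hence

$$\|D\Gamma(\zeta_t+w)-J^*_t\|+\|D\Phi_\eta(\zeta_t+w)-J^*_t\|\lesssim\sqrt\eta\,s_t\tau_t^{-1/4}.\tag{6}$$

The right side sums over $t$ to $O(\sqrt\eta)$.

**Step 3: A linear boundary value problem.** Let $\|J_t-J_t^*\|\le as_t/40$ for $t<T$. For $w=(w_0,\dots,w_T)$, define

$$\mathcal M_Jw=\Big((w_{t+1}-J_tw_t)_{t<T},\ (I-\Pi_*)w_0+\Pi_*w_T\Big).$$

We claim that $\mathcal M_Jw=(r,0)$ implies

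$$\|w\|_\omega\le5R,\qquad R=\min\Big\{\max_t\frac{\|r_t\|}{as_t\omega_t},\ \sum_t\frac{\|r_t\|}{\omega_t}\Big\}.\tag{7}$$

Write $\nu=\|w\|_\omega$, $p_t=\|\Pi_tw_t\|/\omega_t$ and $q_t=\|(I-\Pi_t)w_t\|/\omega_t$. The boundary condition means $(I-\Pi_*)w_0=0$ and $\Pi_*w_T=0$. Thus $q_0,p_T\le\nu/10$.

We have $\|\Pi_{t+1}-\Pi_t\|\le as_t/40$. It follows that

$$\|\Pi_{t+1}w_{t+1}-\Pi_tJ_t^*w_t\|\le\tfrac1{10}as_t\|w_t\|+\|r_t\|,$$

and the same holds for the complementary projectors.

The symmetric matrix $J_t^*$ commutes with $\Pi_t$. Its eigenvalues are at least $1-(c-a)s_t$ on the range of $\Pi_t$, and lie in $[\frac12,1-(c+a)s_t]$ on the kernel. Therefore

$$q_{t+1}\le(1-b_t)q_t+b_t\frac\nu{10}+\frac{2\|r_t\|}{\omega_t},\qquad p_t\le(1-b_t')p_{t+1}+b_t'\frac\nu{10}+\frac{2\|r_t\|}{\omega_t}.$$

Here $b_t=as_t/(1-cs_t)$ and $b_t'=as_t/(1-(c-a)s_t)$ both lie in $[as_t,1]$.

Forward induction for $q$ and backward induction for $p$ give $p_t,q_t\le\nu/10+2R$. So $\nu\le\nu/5+4R$, which is (7). In particular the square matrix $\mathcal M_J$ is invertible.

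**Step 4: Tracking up to time $T$.** The sequence $\zeta_t+w_t$ is a GD orbit satisfying the boundary condition exactly when $\mathcal M_{J^*}w=(r(w),0)$, where

$$r_t(w)=\Gamma(\zeta_t+w_t)-\zeta_{t+1}-J_t^*w_t .$$

Consider the map $w\mapsto\mathcal M_{J^*}^{-1}(r(w),0)$ on the ball $\|w\|_\omega\le\sqrt\eta$. By (5)–(7), it has Lipschitz constant $O(\sqrt\eta)$ and sends $0$ to a point of norm $O(\eta)$. So it has a unique fixed point in the ball, and that point has norm $O(\eta)$. On $E'=\Phi_{\tau_0}(E)$, define $\Psi_T(\zeta_0)=\zeta_0+w_0$.

The map $\Psi_T$ is injective. Suppose two flow lines $\zeta,\zeta'$ give the same GD orbit. Then $e_t=\zeta'_t-\zeta_t$ satisfies the boundary condition and $\|e\|_\omega\le2\sqrt\eta$. Moreover $e_{t+1}=J_te_t$, where $J_t=\int_0^1D\Phi_\eta(\zeta_t+\lambda e_t)\,d\lambda$. By (6) and (7), $e=0$.

**Step 5: The Jacobian.** Define

$$B_1(x)=(I-\Pi_*)x+\Pi_*\Gamma^T(x),\qquad B_0(x)=(I-\Pi_*)x+\Pi_*\Phi_{\eta T}(x),$$

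where $\Gamma^T$ is the $T$-th iterate. Then $B_1\circ\Psi_T=B_0$ on $E'$.

Put $J_t^1=D\Gamma(\zeta_t+w_t)$ and $J_t^0=D\Phi_\eta(\zeta_t)$. Block elimination gives

$$|\det\mathcal M_J|=|\det(I-\Pi_*+\Pi_*J_{T-1}\cdots J_0)| .$$

So $|\det DB_i|=|\det\mathcal M_{J^i}|\ne0$ at the relevant points, and $B_1^{-1}\circ B_0$ defines a local diffeomorphism near $\zeta_0$. The fixed point in Step 4 is unique and lies in the interior of the ball. By continuity, this diffeomorphism agrees with $\Psi_T$ on $E'$ near $\zeta_0$.

Interpolate by $J^\lambda=(1-\lambda)J^0+\lambda J^1$. Jacobi's formula gives

$$\frac d{d\lambda}\log|\det\mathcal M_{J^\lambda}|=-\sum_{t<T}\operatorname{tr}\big(\mathcal R_t(J_t^1-J_t^0)\big),$$

where $\mathcal R_t$ is the block of $\mathcal M_{J^\lambda}^{-1}$ that sends $r_t$ to $w_t$. The sum bound in (7) gives $\|\mathcal R_t\|\le5$. By (6), the derivative is $O(\sqrt\eta)$, uniformly in $T$. Since $\Psi_T$ is injective, a change of variables gives

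$$\operatorname{vol}\Psi_T(E')\ge(1-O(\sqrt\eta))\operatorname{vol}E'.$$

**Step 6: Infinite horizon.** Let $S_T$ be the set of $x$ for which some flow line starting in $E$ satisfies $\|\Gamma^t(x)-\zeta_t\|\le\sqrt\eta\,\omega_t$ for all $t\le T$. These sets are compact and decreasing, and $S_T\supset\Psi_T(E')$. So $S_\infty=\bigcap_TS_T$ has volume at least $(1-O(\sqrt\eta))\operatorname{vol}E'$. By compactness of $E$, each point of $S_\infty$ has a single flow line that works for all $t$.

Let $E'_\eta$ be the closed $\sqrt\eta$-neighborhood of $E'$. It contains $S_\infty$, and its volume tends to $\operatorname{vol}E'$ because $E'$ is compact. Hence $\operatorname{vol}(E'_\eta\setminus S_\infty)\to0$.

Finally, let $t_0=\lceil\tau_0/\eta\rceil$. By the finite-time error bound for Euler's method, $\Gamma^{t_0}=\Phi_{\tau_0}+O(\eta)$ on $E$. So $\Gamma^{t_0}(E)\subset E'_\eta$. The first $t_0$ iterates stay in a fixed ball, on which $\nabla\mathcal L$ has some Lipschitz constant $\beta$. Thus, for $x,x'\in E$,

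$$\|\Gamma^{t_0}(x)-\Gamma^{t_0}(x')\|\ge(1-\eta\beta)^{t_0}\|x-x'\|\gtrsim\|x-x'\| .$$

The inverse of $\Gamma^{t_0}|_E$ is therefore Lipschitz, uniformly in $\eta$. So the set of $\theta_0\in E$ with $\Gamma^{t_0}(\theta_0)\notin S_\infty$ has volume tending to zero. Every other run from $E$ is tracked, because $\omega_t\lesssim\tau_t^{-1/2}$. ∎

Tracking controls positions only to within $t^{-1/2}$, while the SD variation is smaller than $1/t$. Singular values are also not smooth where they collide. Convexity handles both difficulties.

**Lemma A.5 (Increments of tracked runs).** *Let a GD run or a flow run be tracked by $\zeta$, with $\zeta(0)\in\mathcal F$. For a flow run, take $\zeta$ to be its own flow line. Put $\tau_t=\eta t+b$.*

1. *$\mathcal L(\theta_t)\sim\mathcal L(\zeta(\tau_t))$ and $\Delta\mathcal L(t)\sim\eta\|\dot\zeta(\tau_t)\|^2$.*
2. *For every definable seminorm $N$,*
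$$N(\theta_{t+1})-N(\theta_t)=\eta\tfrac d{d\tau}N(\zeta(\tau))\big|_{\tau_t}+O(t^{-5/4}).$$
3. *If $\liminf_t\|W_t\|_F>0$, and $W(\tau)$ is the corresponding block of $\zeta(\tau)$, then*
$$\delta_t(W)=\eta\big\|\tfrac d{d\tau}\hat\Sigma(W(\tau))\big|_{\tau_t}\big\|_F+O(t^{-5/4}).$$

*Proof.* By Lemmas A.2(4) and A.3, $\dot\zeta=O(\tau^{-1})$ and $\ddot\zeta=O(\tau^{-2})$. By (4), $\nabla\mathcal L(\theta_t)=-\dot\zeta(\tau_t)+O(t^{-5/4})$. For both kinds of run it follows that

$$\Delta_t:=\theta_{t+1}-\theta_t=\eta\dot\zeta(\tau_t)+O(t^{-5/4}).$$

Part 1 follows from (4) and Taylor's formula, since $\|\dot\zeta(\tau_t)\|\asymp1/t$.

For part 2, let $f=N\circ\zeta$ and $\lambda=\pm t^{3/4}$. Then $\theta_t+\lambda\Delta_t=\zeta(\tau_t+\lambda\eta)+O(t^{-1/2})$. Since $N$ is Lipschitz and $\ddot f=O(\tau^{-2})$,

$$\frac{N(\theta_t+\lambda\Delta_t)-N(\theta_t)}\lambda=\frac{f(\tau_t+\lambda\eta)-f(\tau_t)}\lambda+O(t^{-5/4})=\eta\dot f(\tau_t)+O(t^{-5/4}).$$

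By convexity, the left side is nondecreasing in $\lambda$. Its value at $\lambda=1$ therefore lies between its values at $\pm t^{3/4}$.

For part 3, apply part 2 to the Ky Fan norms $N_j=\sigma_1(W)+\dots+\sigma_j(W)$. We have $\hat\sigma_j=(N_j-N_{j-1})/N_{\max}$, where $N_{\max}=\operatorname{tr}\Sigma(W)$. This function of $(N_j)$ has bounded first and second derivatives on the convex region where $0\le N_j\le N_{\max}$ and $N_{\max}$ exceeds a positive constant. Taylor's formula gives the claim. ∎

**Lemma A.6 (Size of the fitting set).** *In the one-layer model, let $XX^\top$ be invertible and let $W_C$ have full column rank. Then $\mathbb P(\mathcal F)>0$ for every labeling and every nondegenerate Gaussian initialization. If $W_C$ is multiplied by $\Lambda$ and $W_V(0)$ is divided by $\Lambda$, then $\mathbb P(\mathcal F)\to1$ as $\Lambda\to\infty$.*

*Proof.* The matrix $M$ can take any value. So $\det A$ is a nonzero analytic function of the parameters, and $A(0)$ is almost surely invertible. When $A$ is invertible, $Z$ can take any value as $W_V$ varies. Thus the open set $\mathcal F$ is nonempty.

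For the second claim, the initial loss $\mathcal L_0$ does not depend on $\Lambda$. Fix a ball about $(W_Q(0),W_K(0))$ on which $\sigma_n(A)$ is bounded below. While $(W_Q,W_K)$ stays in this ball and $n\mathcal L\ge\log2$, we have $\|P-Y\|_F\ge1-2^{-1/n}$, and so

$$\|\nabla\mathcal L\|\ge\tfrac1n\|X^\top A^\top(P-Y)W_C^\top\|_F\gtrsim\Lambda .$$

This stage lasts a finite time, and its path length is $\lesssim\mathcal L_0/\Lambda$. For large $\Lambda$ it cannot end by leaving the ball, so it ends with $n\mathcal L<\log2$. Dominated convergence finishes the proof. ∎

## B Proof of Theorem 4.4

**Part 1.** Along any flow line, the entries of $\hat\Sigma(W(\tau))$ are bounded elements of $\mathcal H$. They are eventually monotone, so $\sum_t\delta_t<\infty$. Integrating Lemma A.2(3) over $[\eta t,\eta(t+1)]$ gives the rate in (1).

**Part 2.** Take $\mathcal E_\eta$ from Lemma A.4. We use $\mathcal O=\mathcal F$ in general, and the set $\mathcal O$ of Appendix C under Assumption 4.5.

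Along the tracking flow line, $\|\frac d{d\tau}\hat\Sigma\|_F$ is eventually monotone, is integrable at infinity, and is $o(1/(\tau\ell_1\cdots\ell_k))$. Lemma A.5(3) now gives (1).

It remains to check the norm condition in the one-layer model. By Lemma A.3, $\|W_V\|_F\to\infty$. The flow conserves $W_Q^\top W_Q-W_K^\top W_K$, because the loss depends on these factors only through $W_QW_K^\top$ (see Du et al., 2018). Both norms have limits. If one tended to zero, the other would be bounded, so $M\to0$ and $z_i-z_{i'}=o(\ell_1)$ for all $i,i'$. But for $y_i\ne y_{i'}$, Lemma A.3 gives

$$\langle z_i-z_{i'},\,Y_i-Y_{i'}\rangle\ge(2-o(1))\,\ell_1 .\tag{8}$$

So both limits are positive or infinite. ∎

## C Proof of Theorem 4.6

Write $X=RU$, where $U\in\mathbb R^{n\times d}$ has orthonormal rows and $R$ is invertible. For each of the three matrices, $W^\perp=(I-U^\top U)W$ is constant during training. Put

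$$\Theta=\begin{pmatrix}UW_Q\\ UW_K\end{pmatrix}\in\mathbb R^{2n\times d},\qquad \rho=\|\Theta\|_F .$$

Let $\mathcal O$ be the subset of $\mathcal F$ on which $\Theta$ has rank $2n$ and each $W^\perp$ has rank $d-n$. It is open, and its complement in $\mathcal F$ has measure zero. In Parts 1–6 we fix a flow line starting in $\mathcal O$.

Let $g_i=(Y_i-P_i)/n$, $v_j=W_C^\top W_V^\top x_j$ and $G=-\nabla_M\mathcal L$. Direct differentiation gives

$$G_{ij}=A_{ij}\langle g_i,v_j-z_i\rangle,\qquad \dot W_V=\sum_{i,j}A_{ij}\,x_j(W_Cg_i)^\top,\tag{9}$$

$$\dot\Theta=S\Theta,\qquad S=\begin{pmatrix}0&\tilde G\\ \tilde G^\top&0\end{pmatrix},\qquad \tilde G=R^\top GR/\sqrt d .$$

By Lemma A.3, $\|g_i\|\lesssim1/\tau$ and $|G_{ij}|\lesssim A_{ij}\ell_1/\tau$.

**Part 1: Norm growth controls the attention gradient.** The matrix $\Xi=\Theta\Theta^\top$ is positive definite and satisfies $\dot\Xi=S\Xi+\Xi S$. Since $\operatorname{tr}S=0$, its determinant is constant. Its eigenvalues $\nu_1\ge\dots\ge\nu_{2n}$ are at most $\rho^2$. Hence $|\log\nu_j|\lesssim1+|\log\rho|$, and $\rho$ is bounded away from zero.

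By definable choice, $\Xi=O\operatorname{diag}(\nu_j)O^\top$ for an orthogonal matrix $O$ with entries in $\mathcal H$. Differentiating this identity gives

$$(O^\top SO)_{jj}=\frac{\dot\nu_j}{2\nu_j},\qquad (O^\top SO)_{ij}=\frac{\nu_j-\nu_i}{\nu_j+\nu_i}\,(O^\top\dot O)_{ij}\quad(i\ne j).\tag{10}$$

Apply Lemma A.2(2) to $\log\nu_j$ and to the bounded entries of $O$. We obtain

$$\|G\|\lesssim\dot\psi\quad\text{for every }\psi\in\mathcal H\text{ with }\psi\to\infty\text{ and }\log\rho=O(\psi).\tag{11}$$

**Part 2: $\rho^2=O(\ell_2)$.** Otherwise $\rho^2/\ell_2\to\infty$, and (11) gives $\|G\|\lesssim\dot\rho/\rho$. The rows of $G$ sum to zero, so

$$\rho\dot\rho=2\langle G,M\rangle=2\sum_{i,j}G_{ij}\log A_{ij}.$$

A term with $A_{ij}\ge\ell_1^{-4}$ is at most $4\ell_2\|G\|$ in absolute value. Every other term is $\lesssim A_{ij}^{3/4}\ell_1/\tau\le1/(\tau\ell_1^2)$. Therefore

$$\rho\dot\rho\lesssim\frac{\ell_2}{\rho^2}\,\rho\dot\rho+\frac1{\tau\ell_1^2}.$$

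The first term on the right can be absorbed into the left side, and the second is integrable. So $\rho$ is bounded, a contradiction.

We may now take $\psi=\ell_3$ in (11), which gives

$$\|G\|\lesssim\frac1{\tau\ell_1\ell_2}.\tag{12}$$

**Part 3: $\rho^2\gtrsim\ell_2$.** Otherwise $\rho^2=o(\ell_2)$. Then $M=o(\ell_2)$, so eventually $A_{ij}\ge1/\ell_1$ for all $i,j$. By (9) and (12),

$$\langle g_i,v_j-v_{j'}\rangle=O(1/\tau)\quad\text{for all }i,j,j'.\tag{13}$$

Let $\bar g_i=\lim\tau g_i$ and $\bar A=\lim A$. By (9),

$$\bar W:=\lim W_V/\ell_1=\sum_{i,j}\bar A_{ij}\,x_j(W_C\bar g_i)^\top .$$

So the vector $\bar W^\top(x_j-x_{j'})$ lies in the span of the vectors $W_C\bar g_i$. Multiplying (13) by $\tau/\ell_1$ shows that it is also orthogonal to each of them. It therefore vanishes, and $v_j-v_{j'}=o(\ell_1)$. Each $z_i$ is a convex combination of the $v_j$, so this contradicts (8).

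Thus $\rho^2\sim2\kappa\ell_2$ for some $\kappa\in(0,\infty)$. For $W\in\{W_Q,W_K\}$, the conservation law shows that $W^\top W-\frac12\Theta^\top\Theta$ is constant. Taking traces, and using Weyl's inequality, gives

$$\|W\|_F^2\sim\kappa\ell_2,\qquad \sigma_j(W)^2=\nu_j/2+O(1)\quad(j\le n).\tag{14}$$

**Part 4: Lower bounds on the variation.** Let $W$ be any of the three matrices. Then $W-W^\perp$ has rank at most $n$, and $W^\perp$ is a projection of $W$ with rank $d-n\ge n+1$. Hence

$$0<\sigma_{n+1}(W^\perp)\le\sigma_{n+1}(W)\le\sigma_1(W^\perp).\tag{15}$$

So the condition number diverges, and $\hat\sigma_{n+1}\asymp1/\|W\|_F$. This is of order $\ell_1^{-1}$ for $W_V$, and of order $\ell_2^{-1/2}$ for $W_Q$ and $W_K$. Lemma A.2(2) gives

$$\Big|\frac d{d\tau}\hat\sigma_{n+1}(W_V)\Big|\asymp\frac1{\tau\ell_1^2},\qquad \Big|\frac d{d\tau}\hat\sigma_{n+1}(W)\Big|\asymp\frac1{\tau\ell_1\ell_2^{3/2}}\quad(W=W_Q,W_K).$$

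**Part 5: The exponents $\beta_j$.** For $j\le2n$, let $\beta_j=\lim\log\nu_j/(2\log\rho)$. These limits are finite and ordered, and $\beta_1=1$.

By Lemma A.2(2), the diagonal entries in (10) are $(\beta_j+o(1))\dot\rho/\rho$, and the other entries are $o(\dot\rho/\rho)$. So the eigenvalues of $(\rho/\dot\rho)S$ tend to the $\beta_j$. The eigenvalues of $S$ are $\pm\sigma_j(\tilde G)$, and therefore

$$\beta_j=\lim\frac{\sigma_j(\tilde G)}{\sigma_1(\tilde G)}\in[0,1]\qquad(j\le n).$$

Note that $-U^\top\tilde GU$ is the gradient of the loss with respect to $W_QW_K^\top$. By (14) and (15), $\sigma_j(W)=\ell_2^{\beta_j/2+o(1)}$ for $j\le n$ and $W\in\{W_Q,W_K\}$.

Suppose $\beta_2<1$, and let $f=\hat\sigma_2(W)$. Then $\log f\sim-\frac{1-\beta_2}2\ell_3$, so $|\dot f|\asymp f/(\tau\ell_1\ell_2)$. Every entry of $\hat\Sigma(W)-\operatorname{diag}(1,0,\dots,0)$ is $O(f)$, so its derivative is $O(|\dot f|)$. Hence

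$$\Big\|\frac d{d\tau}\hat\Sigma(W)\Big\|_F\asymp|\dot f|=\frac1{\tau\,\ell_1\,\ell_2^{(3-\beta_2)/2+o(1)}}.$$

**Part 6: The value matrix for $C=2$.** We split the gradient into active and integrable terms, as Soudry et al. (2018) do for linear models.

Write $g_i=\alpha_i\epsilon_i(e_1-e_2)$, with $\epsilon_i=\pm1$ and $\alpha_i=1/(n(1+e^{m_i}))$, where $m_i$ is the margin at position $i$. Put $w=W_C(e_1-e_2)$, which is nonzero because the data are fitted, and put $\xi=W_Vw$. By (9),

$$W_V=\frac{\xi w^\top}{\|w\|^2}+\text{const},\qquad \dot\xi=\|w\|^2\sum_{i,j}\alpha_iA_{ij}\epsilon_ix_j,\qquad G_{ij}=\alpha_iA_{ij}\big(\epsilon_i\langle x_j,\xi\rangle-m_i\big).$$

Call $(i,j)$ *active* if eventually $\alpha_iA_{ij}\ge1/(\tau\ell_1\ell_2^2)$. By Lemma A.2(1), every other pair eventually satisfies the reverse inequality, so its contribution to $\dot\xi$ is integrable. Thus $\xi$ stays within a bounded distance of the span of the $x_j$ that occur in active pairs.

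For an active pair, $1/(\tau\ell_1\ell_2^2)\le\alpha_i\lesssim1/\tau$, so $m_i=\ell_1+O(\ell_2)$. By (12), $\langle x_j,\xi\rangle=\epsilon_i\ell_1+O(\ell_2)$. The tokens are independent, so these inner products determine the component of $\xi$ in their span. It follows that $W_V=\ell_1\bar W+O(\ell_2)$, with $\|\bar W\|_F=1/\gamma$.

The map $\hat\Sigma$ is scale invariant and is Lipschitz near $\bar W$. So $\hat\Sigma(W_V)-\hat\Sigma(\bar W)=O(\ell_2/\ell_1)$. By Lemma A.2(2), its derivative is $O(\ell_2/(\tau\ell_1^2))$.

**Part 7: Transfer to the runs.** Every run in the theorem is tracked by a flow line starting in $\mathcal O$. Norms and singular values transfer with error $O(t^{-1/2})$. The bounds on $\frac d{d\tau}\hat\Sigma$ transfer by Lemma A.5(3), because $t^{-5/4}$ is negligible compared with each of them.

By Lemma A.2(2), each of the three norms has derivative $\gtrsim1/(\tau\ell_1\ell_2^{1/2})$ along the flow line. Lemma A.5(2) then shows that the norms eventually increase strictly along the run. Inverting the lower bound on $\delta_t(W_Q)$ and the upper bound (1) gives (2). ∎

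## D Proof of Theorem 4.8

Lemmas A.3 and A.5(1), together with tracking, give

$$\mathcal L(\theta_t)\sim\frac1{\gamma^2\eta t},\qquad \Delta\mathcal L(t)\sim\frac{\eta}{(\gamma\eta t)^2},\qquad \log t\sim\gamma\|W_V(t)\|_F .$$

These imply the three asymptotic formulas.

In the setting of Theorem 4.6, that theorem and (1) give $\log(1/\delta)\sim\ell_1(t)$ for all three matrices. They also give

$$\ell_1(t)\ell_2(t)\lesssim\frac1{t\delta}\lesssim\ell_1(t)\ell_2(t)^{3/2}\quad(W=W_Q,W_K),\qquad \ell_1(t)\lesssim\frac1{t\delta}\lesssim\ell_1(t)^2\quad(W=W_V).$$

Since $\Delta\mathcal L(t)\asymp\delta^2/(t\delta)^2$, both remaining claims follow. ∎
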